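# A Direct Proof of Exponential Convergence for Message-Passing Average Consensus on Loopy Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xie, Cai, Zhang, and Fu proved that, on every connected undirected graph with positive node weights, their message-passing algorithm converges at an explicit exponential rate to the solution of a penalized average consensus problem. This paper gives a short, self-contained proof of that theorem, with the same rate and the same constant. We attach a residual to each message and show that every new residual is a damped average of incoming residuals. The theorem then follows from the triangle inequality. The proof needs no unwrapped tree, no exactness result for acyclic graphs, and no convergence analysis of the message scales. The same identity gives finite-time convergence on acyclic graphs and an error bound for asynchronous updates.**

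***Index Terms*—Average consensus, belief propagation, consensus propagation, convergence rate, distributed algorithms.**

## I. Introduction

AVERAGE consensus asks the nodes of a network to find the weighted mean of their data by communicating only with their neighbors. On a tree, this can be done exactly by passing partial averages along the edges. On a loopy graph, data return to their senders, and the messages have to be attenuated. The attenuated algorithm was introduced for unit node weights by Moallemi and Van Roy [2] under the name *consensus propagation*. Xie *et al.* [1] studied it with general positive node weights. Their main result [1, Th. 4] gives an explicit exponential rate of convergence to the solution of a penalized consensus problem, on any connected undirected graph.

Two lines of argument in the literature are relevant here. The first goes through the fixed point of the algorithm. In [2], the message scales are shown to converge by monotonicity. The update of the message values is then shown to be a contraction when the scales are fixed, and the limit is identified with the optimal solution. For general graphs the stated conclusion is asymptotic, and convergence times are given for regular graphs.

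The second goes through the *unwrapped tree*, or computation tree, which was used for Gaussian belief propagation in [3] and combined with walk-sums in [4]. The proof in [1] is of this kind. It establishes exactness on trees by Gauss elimination and identifies each iterate with the optimum at the root of an unwrapped tree. It then compares the tree with the original graph through matrix identities, and finally runs the algorithm on the tree with auxiliary data supported on the leaves. The rate bounds in [5]–[7], which cover more general diagonally dominant problems, also rely on this tree.

In this paper, we prove [1, Th. 4] by examining one update at one node of the original graph. Each message is compared with a reference value that depends on its *current* scale. The difference, called the residual, obeys an exact homogeneous recursion, however the scales vary. This single identity replaces the elimination argument, the tree, and the matrix comparison in [1]. It also makes the fixed point of [2] unnecessary.

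The closest earlier idea is [5, Lemma 2]. It states that if all messages have the correct slope at the optimal solution, they keep it at all later times. In our terms, zero residuals stay zero. Nonzero residuals are handled in [5] by a sensitivity analysis on the computation tree, whereas we compute their evolution directly. Homogeneous recursions for auxiliary problems on the unwrapped tree appear in [1] and [7], and our final one-step estimate is the elementary inequality used in [1, eq. (32)]. Exact error formulas for Laplacian systems on regular graphs can be found in [8]. Our contribution is the identity in Lemma 1 and the resulting proof. The theorem itself belongs to [1].

Section II states the problem and the algorithm. Section III contains the whole proof. Section IV derives two further properties, Section V works out an example, and Section VI concludes.

## II. Problem Description

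Let $\mathcal G=\{\mathcal V,\mathcal E\}$ be a connected undirected simple graph with $n\ge2$ nodes, and let $\mathcal N_i$ be the set of neighbors of node $i$. Node $i$ holds a vector $y_i\in\mathbb R^m$ and a weight $w_i>0$. The weighted average is

$$\bar x=\frac{\sum_{i\in\mathcal V}w_iy_i}{\sum_{i\in\mathcal V}w_i}.\tag{1}$$

As in [1] and [2], exact agreement is replaced by a penalty with parameter $\gamma>0$:

$$\min_x\ \sum_{i\in\mathcal V}w_i\|x_i-y_i\|^2+\gamma\sum_{(i,j)\in\mathcal E}\|x_i-x_j\|^2.\tag{2}$$

Here the norm is Euclidean and each edge is counted once. The objective is a strictly convex quadratic, so it has a unique minimizer $x^\star$. Define the *optimal flow* from $i$ to $j\in\mathcal N_i$ by

$$q_{i\to j}=\gamma(x_i^\star-x_j^\star)=-q_{j\to i}.\tag{3}$$

Setting the gradient with respect to $x_i$ to zero gives

$$w_i(y_i-x_i^\star)+\sum_{v\in\mathcal N_i}q_{v\to i}=0.\tag{4}$$

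Write $f_\gamma(a)=\gamma a/(\gamma+a)$. The algorithm to be analyzed is the following.

---

**Algorithm 1** Message Passing for Problem (2) ([1, Algorithm 3])

**Initialization:** Node $i$ sends $x_{i\to j}(0)=y_i$ and $s_{i\to j}(0)=f_\gamma(w_i)$ to every $j\in\mathcal N_i$.

**Main loop:** For $k=1,2,\ldots$, node $i$ forms

$$\tilde s_i(k)=w_i+\sum_{v\in\mathcal N_i}s_{v\to i}(k-1)\tag{5}$$

$$\tilde x_i(k)=w_iy_i+\sum_{v\in\mathcal N_i}s_{v\to i}(k-1)x_{v\to i}(k-1)\tag{6}$$

$$\hat x_i(k)=\tilde x_i(k)/\tilde s_i(k)\tag{7}$$

and sends to every $j\in\mathcal N_i$ the scale and the value

$$s_{i\to j}(k)=f_\gamma\big(\tilde s_i(k)-s_{j\to i}(k-1)\big)\tag{8}$$

$$x_{i\to j}(k)=\frac{\tilde x_i(k)-s_{j\to i}(k-1)x_{j\to i}(k-1)}{\tilde s_i(k)-s_{j\to i}(k-1)}.\tag{9}$$

---

## III. Exponential Convergence for Loopy Graphs

### A. Message Residuals

Denote the scale before attenuation by $a_{i\to j}(k)$. That is, $a_{i\to j}(0)=w_i$ and

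$$a_{i\to j}(k)=w_i+\sum_{v\in\mathcal N_i\setminus\{j\}}s_{v\to i}(k-1),\qquad k\ge1.\tag{10}$$

Then $s_{i\to j}(k)=f_\gamma(a_{i\to j}(k))$. By induction, $a_{i\to j}(k)>0$ and $0<s_{i\to j}(k)<\gamma$ for all $k\ge0$. The definition of $f_\gamma$ gives

$$\frac1{s_{i\to j}(k)}=\frac1{a_{i\to j}(k)}+\frac1\gamma.\tag{11}$$

Define the *residual* of a message by

$$e_{i\to j}(k)=x_{i\to j}(k)-x_j^\star-\frac{q_{i\to j}}{s_{i\to j}(k)}.\tag{12}$$

By (11) and $q_{i\to j}/\gamma=x_i^\star-x_j^\star$, the same residual can be written in terms of the sending node:

$$e_{i\to j}(k)=x_{i\to j}(k)-x_i^\star+\frac{q_{j\to i}}{a_{i\to j}(k)}.\tag{13}$$

In particular, (13) and (4) give

$$e_{i\to j}(0)=y_i-x_i^\star+\frac{q_{j\to i}}{w_i}=\frac{\gamma}{w_i}\sum_{v\in\mathcal N_i\setminus\{j\}}(x_i^\star-x_v^\star).\tag{14}$$

*Lemma 1:* For all $k\ge1$, $i\in\mathcal V$, and $j\in\mathcal N_i$,

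$$a_{i\to j}(k)\,e_{i\to j}(k)=\sum_{v\in\mathcal N_i\setminus\{j\}}s_{v\to i}(k-1)\,e_{v\to i}(k-1)\tag{15}$$

$$\tilde s_i(k)\big(\hat x_i(k)-x_i^\star\big)=\sum_{v\in\mathcal N_i}s_{v\to i}(k-1)\,e_{v\to i}(k-1).\tag{16}$$

*Proof:* We omit the argument $k-1$ of the incoming messages. By (13), (9), and (10), the left side of (15) is

$$w_i(y_i-x_i^\star)+q_{j\to i}+\sum_{v\in\mathcal N_i\setminus\{j\}}s_{v\to i}(x_{v\to i}-x_i^\star).$$

By (5)–(7), the left side of (16) is

$$w_i(y_i-x_i^\star)+\sum_{v\in\mathcal N_i}s_{v\to i}(x_{v\to i}-x_i^\star).$$

In both expressions, substitute $s_{v\to i}(x_{v\to i}-x_i^\star)=q_{v\to i}+s_{v\to i}e_{v\to i}$, which is (12). The terms that contain no residual add up to zero by (4). ■

### B. Main Result

*Theorem 1 ([1, Th. 4]):* Let $\mathcal G$ be undirected and connected, let all $w_i>0$, and let $\gamma>0$. Then Algorithm 1 satisfies

$$\|\hat x_i(k)-x_i^\star\|\le\eta^{k-1}r_{\max}\qquad\forall\ i\in\mathcal V,\ k\ge1\tag{17}$$

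where

$$\eta=\max_{i\in\mathcal V}\frac{(|\mathcal N_i|-1)\gamma}{w_i+(|\mathcal N_i|-1)\gamma}<1\tag{18}$$

and $r_{\max}$ is the largest norm of the vectors in (14).

*Proof:* Let $M(k)=\max_{i\in\mathcal V,\,j\in\mathcal N_i}\|e_{i\to j}(k)\|$, so that $M(0)=r_{\max}$. Fix $k\ge1$, $i$, and $j\in\mathcal N_i$, and denote the sum in (10) by $\sigma$. Every scale lies between $0$ and $\gamma$, so $0\le\sigma\le(|\mathcal N_i|-1)\gamma$. Hence (15) gives

$$\|e_{i\to j}(k)\|\le\frac{\sigma}{w_i+\sigma}M(k-1)\le\eta M(k-1).\tag{19}$$

Thus $M(k)\le\eta^kr_{\max}$. The scales on the right side of (16) add up to less than $\tilde s_i(k)$, and therefore

$$\|\hat x_i(k)-x_i^\star\|\le M(k-1)\le\eta^{k-1}r_{\max}.\qquad■$$

*Remark 1:* The rate (18) is that of [1, eq. (31)]. The vectors (14) are the leaf entries of the vector $r$ that defines $r_{\max}$ in [1], so the constant is also the same. We have $\eta>0$ for $n\ge3$. For $n=2$, we have $\eta=r_{\max}=0$ and read $\eta^0$ as $1$. The display in [1, Th. 4] also lists $k=0$, where the algorithm defines no estimate. When $\eta>0$, any choice of $\hat x_i(0)$ is covered by enlarging the constant.

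*Remark 2:* The classical electrical analogy explains (12). Connect node $i$ to a source of voltage $y_i$ through a conductance $w_i$, and give each edge the conductance $\gamma$. Then $x_i^\star$ are the voltages, $q_{i\to j}$ are the currents, and (4) is Kirchhoff's current law. A message describes a Thévenin source with voltage $x_{i\to j}$ and conductance $s_{i\to j}$, and (11) is the series law. The residual is the voltage error this source makes when it delivers the true current. Equations (12) and (13) say that this error is the same at both ends of the edge.

## IV. Further Algorithm Properties

The results of this section are not needed for Theorem 1. We keep its assumptions.

### A. Finite-Time Convergence Over Acyclic Graphs

In [1], exactness on trees is an ingredient of the main proof. Here it is a consequence of Lemma 1.

*Corollary 1 ([1, Th. 3]):* If $\mathcal G$ is a tree with diameter $d$, then $\hat x_i(k)=x_i^\star$ for all $i\in\mathcal V$ and $k\ge d$.

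*Proof:* We claim that if $e_{i\to j}(k)\ne0$, then some path with $k+2$ edges ends with the step $i\to j$. For $k=0$, this holds because the sum in (14) must be nonempty. For $k\ge1$, (15) gives some $v\in\mathcal N_i\setminus\{j\}$ with $e_{v\to i}(k-1)\ne0$. By induction, a path with $k+1$ edges ends with $v\to i$. Appending $i\to j$ gives a path, since $j\ne v$ and $\mathcal G$ is a tree. This proves the claim.

If $\hat x_i(k)\ne x_i^\star$, then (16) and the claim give a path with $k+1$ edges. Hence $k<d$. ■

*Remark 3:* Replacing $f_\gamma$ by the identity gives [1, Algorithm 1], which reaches $\bar x$ on a tree for $k\ge d$. This follows from Corollary 1 by letting $\gamma\to\infty$. Each iterate is continuous in $1/\gamma\ge0$, so we only need $x_i^\star\to\bar x$. Summing (4) over $i$ shows that the $x_i^\star$ have weighted average $\bar x$. Comparing $x^\star$ with the constant vector $\bar x$ in (2) gives $\gamma\|x_i^\star-x_j^\star\|^2\le\sum_vw_v\|\bar x-y_v\|^2$ on every edge. Since $\mathcal G$ is connected, these two facts give the limit.

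### B. Asynchronous Implementation

Suppose that nodes apply (5)–(9) at arbitrary times. Each update uses one previously generated message from each neighbor, not necessarily the latest one. Give the initial messages *depth* $0$, and give the messages produced by an update depth $1$ plus the smallest depth among its inputs. Asynchronous convergence is known from [2] and [5], and Lemma 1 gives the following explicit bound.

*Corollary 2:* An estimate $\hat x_i$ computed from messages of depth at least $t$ satisfies $\|\hat x_i-x_i^\star\|\le\eta^tr_{\max}$.

*Proof:* Define the residual of every message by (12). The bounds $0<s_{i\to j}<\gamma$, the identity (13), and the proof of Lemma 1 do not depend on when the inputs were generated. By (19) and induction over the updates, a message of depth $\ell$ has a residual of norm at most $\eta^\ell r_{\max}$. Now apply (16). ■

## V. Illustrative Example

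Because Lemma 1 is an identity, it can also be used to test the rate (18). Let $\mathcal G$ be bipartite and $\Delta$-regular with $\Delta\ge3$. Take $w_i=1$, with $y_i=1$ on one side and $y_i=-1$ on the other. From (4) and (14),

$$x_i^\star=\frac{y_i}{1+2\Delta\gamma},\qquad e_{i\to j}(0)=r_{\max}\,y_i,\qquad r_{\max}=\frac{2(\Delta-1)\gamma}{1+2\Delta\gamma}.$$

All scales at iteration $k$ have a common value $s_k$, where $s_0=f_\gamma(1)$ and $s_k=f_\gamma(1+(\Delta-1)s_{k-1})$. Lemma 1 gives the exact error

$$\hat x_i(k)-x_i^\star=(-1)^k\,r_{\max}\,y_i\,\frac{\Delta s_{k-1}}{1+\Delta s_{k-1}}\prod_{\ell=0}^{k-2}\frac{(\Delta-1)s_\ell}{1+(\Delta-1)s_\ell}.\tag{20}$$

For instance, let $\Delta=3$ and $\gamma=1$, and take a node with $y_i=1$, so that $x_i^\star=1/7$. Algorithm 1 gives $\hat x_i(1)=-1/5$ and $\hat x_i(2)=1/3$. The errors are $-12/35$ and $4/21$, in agreement with (20).

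Since $f_\gamma$ is increasing and bounded, $s_k$ increases to a limit $s<\gamma$. By (11), $1/s<1/((\Delta-1)s)+1/\gamma$, which means that $(\Delta-1)s>(\Delta-2)\gamma$. By (20), the ratio of successive error magnitudes tends to $\theta=(\Delta-1)s/(1+(\Delta-1)s)$, and

$$\frac{(\Delta-2)\gamma}{1+(\Delta-2)\gamma}<\theta<\frac{(\Delta-1)\gamma}{1+(\Delta-1)\gamma}=\eta.$$

Thus Theorem 1 would be false if $|\mathcal N_i|-1$ were replaced by $|\mathcal N_i|-2$ in (18).

## VI. Conclusion

We have proved the exponential convergence theorem of [1], for connected undirected graphs with positive weights, from the optimality condition (4) and the series law (11). Together they show that message residuals evolve by damped averaging on the original graph. The rate and the constant of [1] follow from this recursion, as do finite-time convergence on trees and an error bound for asynchronous updates.
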